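\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\lev}{\mathcal{L}}
\newcommand{\intK}{\mathrm{int}(K)}
\newcommand{\kf}{\kappa_{\mathrm{flat}}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}
\title{Optimal Descent for Vector Optimization Problems with Arbitrary Cones:\\ No Choice of Base Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The speed of a descent method for vector optimization problems (VOPs) depends on a base of the dual cone, and a good base encodes curvature information that is rarely available. In this paper, we show that this dependence can be removed. Let $\kappa$ be the largest condition number of a linear scalarization. With the best base, which may be curved, steepest descent has complexity $O(\kappa\log(1/\epsilon))$; with every flat base it may need order $\kappa^{2}\log(1/\epsilon)$ iterations. We construct a descent method that takes no problem parameters and needs $O(\sqrt{\kappa}\log(2\kappa/\epsilon))$ iterations for every ordering cone, polyhedral or not. The constant is absolute, so it does not grow with the number of objectives. The Jacobian is evaluated only at the iterates, the iterates are monotone in the partial order, and an iteration uses $O(\log^{2}(2\kappa))$ function values. The number of Jacobian evaluations is optimal. Asymptotically, $\kappa$ is replaced by the condition number of the scalarizations minimized by the limit point, although their weights are unknown to the method. For convex problems, a variant has rate $O(1/k^{2})$, and objective imbalance enters only through a logarithm.
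\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the vector optimization problem
\begin{equation*}
{\min}_{K}\ F(x),\qquad x\in\mathbb{R}^{n},\tag{VOP}
\end{equation*}
in which $F:\mathbb{R}^{n}\to\mathbb{R}^{m}$ is smooth and $K\subset\mathbb{R}^{m}$ is a pointed closed convex cone with interior points. We write $y\preceq_{K}y'$ if $y'-y\in K$, and $y\prec_{K}y'$ if $y'-y\in\intK$. The choice $K=\mathbb{R}^{m}_{+}$ gives multiobjective optimization problems (MOPs). A \emph{base} of the dual cone $K^{*}$ is a compact convex set $C$ with $0\notin C$ and $\mathrm{cone}(C)=K^{*}$. We call the bases $C_{e}:=\{c\in K^{*}:\dual{c,e}=1\}$, $e\in\intK$, \emph{flat}.

A descent method evaluates the Jacobian at $x^{k}$, examines values of $F$ at trial points, and moves to a point with $F(x^{k+1})\preceq_{K}F(x^{k})$. This monotonicity is the main reason to prefer it to minimizing a fixed weighted sum, which may make some objectives worse than they were at the start. The prototype is the steepest descent method of \citet{FS} and \citet{GS}, whose direction solves
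\begin{equation}\label{sd}
\min_{d\in\mathbb{R}^{n}}\max_{c\in C}\ \dual{c,JF(x^{k})d}+\tfrac12\nm{d}^{2}.
\end{equation}
\citet{CLTY} asked how $C$ should be chosen. They defined a condition number for VOPs and showed that the flat base $C_{\bm\ell}$, where $\bm\ell$ is the smoothness vector of $F$, gives a complexity proportional to it. When $\bm\ell$ is unknown, their bound for a Barzilai--Borwein base with line search can be as large as the square of the condition number. They recover the first power by backtracking on each facet of $K$, which requires $K$ to be polyhedral, and they list non-polyhedral cones as a direction for further research. A recent method that estimates one constant per objective is due to \citet{Jiang}.

Faster rates are known for MOPs if monotonicity is given up. \citet{TFY} and \citet{SP} obtained the rate $O(1/k^{2})$ by extrapolation. \citet{CTY} obtained a complexity proportional to $\max_{i}\sqrt{L_{i}/\mu_{i}}$ by scaling each objective with its known smoothness constant $L_i$ and tuning the momentum to the strong convexity moduli $\mu_i$. The monotone variant of \citet{NFY} has a proved rate when at least one objective, rather than each, is required not to increase. For problems with finitely many constraints or components, \citet{ZL} and \citet{ZG} nearly match the complexity of minimizing the optimal Lagrangian. Their iterates are not monotone, and in the strongly convex case they need curvature constants or pay extra logarithmic factors. Conjugate gradient methods for VOPs \citep{LP} are monotone, but we know of no accelerated bound for them. These results leave the following question:
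\begin{equation}\tag{Q}\label{Q}
\textit{Can a descent method attain the optimal rate, for every cone, without a good base?}
\end{equation}

We answer (\ref{Q}) affirmatively. Let $\kappa$ be the largest condition number of a function $\dual{c,F(\cdot)}$ with $0\neq c\in K^{*}$. The contributions are as follows.

(i) We identify the best base for (\ref{sd}). It need not be flat, and its complexity is proportional to $\kappa$. For the semidefinite cone, the best flat base can be slower by a factor of order $\kappa$ (Proposition \ref{p:base} and Example \ref{ex}).

(ii) Our main result, Theorem \ref{t:main}, gives a descent method whose only input is $x^{0}$ and whose complexity is $O(\sqrt{\kappa}\log(2\kappa/\epsilon))$. Its constants do not depend on $K$, $m$ or $n$. Asymptotically, only the scalarizations minimized by the limit point affect the rate. The number of Jacobian evaluations is optimal for every cone (Proposition \ref{p:low}).

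(iii) For convex problems we obtain a descent method with rate $O(1/k^{2})$. Up to a logarithmic factor, one run achieves this rate for the merit functions of all flat bases simultaneously (Theorem \ref{t:cvx}).

The method never estimates the smoothness of the individual objectives. Its main ingredient is a line search that corrects each trial point using function values and the Jacobian already at hand. If the correction fails, the dual solution of the subproblem identifies a scalarization responsible for the failure. The resulting error involves the smoothness constant of that scalarization alone, and its own strong convexity then compensates for the error.

Section \ref{s2} fixes notation. Section \ref{s3} determines the best base. The line search is developed in Section \ref{s4}, and the accelerated methods are analyzed in Section \ref{s5}. Section \ref{s6} contains the lower bound, and Section \ref{s7} concludes.

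\section{Preliminaries}\label{s2}
Norms are Euclidean. For $c\in K^{*}$ put $f_{c}:=\dual{c,F(\cdot)}$, so that $\nabla f_{c}(x)=JF(x)^{T}c$. For any base $C$, we have $y\preceq_{K}y'$ if and only if $\dual{c,y}\le\dual{c,y'}$ for all $c\in C$. Throughout the paper, $JF$ is Lipschitz continuous and $F$ is $K$-convex, which means that $f_{c}$ is convex for every $c\in K^{*}$.

\subsection{Vector optimization}
A point $x^{*}$ is \emph{efficient} if $F(z)\preceq_{K}F(x^{*})$ implies $F(z)=F(x^{*})$, and \emph{weakly efficient} if no $z$ satisfies $F(z)\prec_{K}F(x^{*})$. Let $\lev(x):=\{z:F(z)\preceq_{K}F(x)\}$, a closed convex set. For $e\in\intK$ we measure progress by
\[
D(x):=\operatorname{diam}\lev(x),\quad
u_{e}(x):=\sup_{z\in\mathbb{R}^{n}}\min_{c\in C_{e}}\big(f_{c}(x)-f_{c}(z)\big),\quad
\omega_{e}(x):=\min_{c\in C_{e}}\nm{\nabla f_{c}(x)}.
\]
Here $\omega_{e}$ is the length of the steepest descent direction, and $u_{e}\ge0$ is the usual merit function, which vanishes exactly at weakly efficient points. The supremum defining $u_e(x)$ may be restricted to $z\in\lev(x)$. Directly from the definitions, for $\sigma\ge0$,
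\begin{equation}\label{mono}
F(y)\preceq_{K}F(x)-\sigma e\quad\Longrightarrow\quad D(y)\le D(x)\ \text{ and }\ u_{e}(y)\le u_{e}(x)-\sigma.
\end{equation}

\subsection{Strong convexity and smoothness}
The set of curvature vectors
\[
S:=\Big\{\frac{2\,(F(y)-F(x)-JF(x)(y-x))}{\nm{y-x}^{2}}:\ x\neq y\Big\}
\]
is a bounded subset of $K$. For $c\in K^{*}$ define
\[
L(c):=\sup_{s\in S}\dual{c,s},\qquad \mu(c):=\inf_{s\in S}\dual{c,s}.
\]
Both functions are nonnegative, continuous and positively homogeneous. Moreover, $L$ is convex and $\mu$ is concave. The number $\mu(c)$ is the modulus of strong convexity of $f_{c}$. By \citet[Theorem 2.1.5]{N}, $\nabla f_{c}$ is $L(c)$-Lipschitz and
\begin{equation}\label{coco}
\nm{\nabla f_{c}(y)-\nabla f_{c}(x)}^{2}\le 2L(c)\big(f_{c}(y)-f_{c}(x)-\dual{\nabla f_{c}(x),y-x}\big),\quad\forall x,y.
\end{equation}

We say that $F$ is \emph{$K$-smooth with} $\bm\ell\in\intK$ if $L\le\dual{\cdot,\bm\ell}$ on $K^{*}$, and \emph{strongly $K$-convex with} $\bm\mu\in\intK$ if $\mu\ge\dual{\cdot,\bm\mu}$ on $K^{*}$.

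\begin{definition}
Let $F$ be strongly $K$-convex. Its intrinsic and flat condition numbers are
\[
\kappa:=\max_{c\in K^{*}\setminus\{0\}}\frac{L(c)}{\mu(c)},\qquad
\kf:=\inf_{\bm\ell,\bm\mu}\ \max_{c\in K^{*}\setminus\{0\}}\frac{\dual{c,\bm\ell}}{\dual{c,\bm\mu}},
\]
where $\bm\ell$ and $\bm\mu$ range over the vectors just described. The condition number at an efficient solution $x^{*}$ is
\[
\kappa(x^{*}):=\max\{L(c)/\mu(c):\ c\in K^{*}\setminus\{0\},\ \nabla f_{c}(x^{*})=0\}.
\]
\end{definition}

\begin{remark}
\citet{CLTY} assume that a least $\bm\ell$ and a greatest $\bm\mu$ exist, and their condition number then equals $\kf$. For MOPs, $\kappa=\kf=\max_{i}L_{i}/\mu_{i}$. The number $\kappa(x^{*})$ can be much smaller. For the objectives $\frac12(x_{1}^{2}+px_{2}^{2})+x_{1}$ and $\frac12(px_{1}^{2}+x_{2}^{2})-x_{1}$ with $p\ge1$, we have $\kappa=p$ and $\kappa(0)=1$.
\end{remark}

The three measures of progress are related as follows.

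\begin{lemma}\label{l:rel}
Let $e\in\intK$ and $x\in\mathbb{R}^{n}$.
\begin{itemize}
\item[(i)] If $c\in C_{e}$ and $\mu(c)>0$, then $D(x)\le 2\nm{\nabla f_{c}(x)}/\mu(c)$ and $u_{e}(x)\le\nm{\nabla f_{c}(x)}^{2}/(2\mu(c))$.
\item[(ii)] If $D(x)<\infty$, then $u_{e}(x)\le\omega_{e}(x)D(x)$, and there exist $z\in\lev(x)$ and $c\in C_{e}$ such that
\[
\nabla f_{c}(z)=0,\qquad \omega_{e}(x)\le L(c)D(x),\qquad \omega_{e}(x)^{2}\le 2L(c)u_{e}(x).
\]
\end{itemize}
\end{lemma}
\begin{proof}
With $g=\nabla f_{c}(x)$ we have $f_{c}(x)-f_{c}(z)\le\dual{g,x-z}-\frac{\mu(c)}{2}\nm{x-z}^{2}$. This gives the first claim of (ii). If $\mu(c)>0$, the right side is at most $\nm{g}^{2}/(2\mu(c))$ and is nonnegative only on a ball of radius $\nm{g}/\mu(c)$, which proves (i).

The convex function $\max_{c\in C_{e}}(f_{c}(\cdot)-f_{c}(x))$ is nonpositive exactly on the compact set $\lev(x)$, so it has a minimizer $z\in\lev(x)$. By Danskin's theorem, its subdifferential at $z$ is the image under $JF(z)^{T}$ of the convex set of maximizing $c$. Hence some $c\in C_{e}$ satisfies $\nabla f_{c}(z)=0$ and $f_{c}(x)-f_{c}(z)=u_{e}(x)$. Since $\omega_{e}(x)\le\nm{\nabla f_{c}(x)-\nabla f_{c}(z)}$, the remaining bounds follow from Lipschitz continuity and (\ref{coco}).
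\end{proof}

\section{Steepest descent method for VOPs with the best base}\label{s3}
We first determine what can be gained by choosing the base well. Call a base $C$ \emph{admissible} if $L\le1$ on $C$. This says that each quadratic in (\ref{sd}) majorizes $f_{c}(x^{k}+d)-f_{c}(x^{k})$, so that the unit step can be taken.

\begin{proposition}\label{p:base}
Let $F$ be strongly $K$-convex, and put $\mu_{C}:=\min_{c\in C}\mu(c)$.
\begin{itemize}
\item[(i)] If $C$ is admissible and $x^{k+1}-x^{k}$ solves (\ref{sd}), then $F(x^{k+1})\preceq_{K}F(x^{k})$ and $\nm{x^{k+1}-z}^{2}\le(1-\mu_{C})\nm{x^{k}-z}^{2}$ for all $z\in\lev(x^{k+1})$.
\item[(ii)] The largest value of $\mu_{C}$ over admissible bases is $1/\kappa$. It is attained by
\[
C^{\star}:=\{c\in K^{*}:\ L(c)\le1,\ \mu(c)\ge1/\kappa\}.
\]
\item[(iii)] The supremum of $\mu_{C}$ over admissible flat bases is $1/\kf$, and $\kappa\le\kf\le\kappa^{2}$.
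\end{itemize}
\end{proposition}
\begin{proof}
(i) The argument is standard. The solution of (\ref{sd}) is $-g$, where $g=\nabla f_{c}(x^{k})$, $c\in C$, is the shortest vector of $JF(x^{k})^{T}C$. Thus $\dual{\nabla f_{c'}(x^{k}),g}\ge\nm{g}^{2}$ and $f_{c'}(x^{k+1})\le f_{c'}(x^{k})-\frac12\nm{g}^{2}$ for all $c'\in C$. For $z\in\lev(x^{k+1})$, strong convexity now gives $\dual{g,x^{k}-z}\ge\frac12\nm{g}^{2}+\frac{\mu(c)}{2}\nm{x^{k}-z}^{2}$. Expanding $\nm{x^{k}-g-z}^{2}$ proves the claim.

(ii) The set $C^{\star}$ is closed and convex and excludes $0$. It is bounded because $L>0$ on $K^{*}\setminus\{0\}$, and it contains $c/L(c)$ for each nonzero $c\in K^{*}$. So it is an admissible base with $\mu_{C^{\star}}\ge1/\kappa$. Conversely, every admissible base contains some $c$ with $L(c)/\mu(c)=\kappa$, and then $\mu(c)\le1/\kappa$.

(iii) The base $C_{\bm\ell}$ is admissible exactly when $F$ is $K$-smooth with $\bm\ell$. Also, $\mu_{C_{\bm\ell}}\ge1/\theta$ exactly when $F$ is strongly $K$-convex with some $\bm\mu\succeq_{K}\bm\ell/\theta$. This proves the first claim, and (ii) gives $\kappa\le\kf$. Finally, for any $s\in S$ we may take $\bm\ell=\kappa s$ and $\bm\mu=s/\kappa$.
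\end{proof}

The square in (iii) can occur in the actual behavior of the method.

\begin{example}\label{ex}
Let $p\ge2$ be a power of two and let $K$ be the cone of positive semidefinite $p\times p$ matrices. Let $\{\xi_{i}\}$ be the standard basis of $\mathbb{R}^{p}$ and $\{\eta_{j}\}$ the normalized columns of a Hadamard matrix, so that $\dual{\xi_{i},\eta_{j}}^{2}=1/p$. Set
\[
A_{i}=I+(p-1)\xi_{i}\xi_{i}^{T},\quad B_{j}=I-(1-\tfrac1p)\eta_{j}\eta_{j}^{T},\quad
F(x,y)=\tfrac12\sum_{i}x_{i}^{2}A_{i}+\tfrac12\sum_{j}y_{j}^{2}B_{j}.
\]
Then $S$ is the convex hull of these matrices, and $0$ is the only efficient solution. We have $I\preceq_K pB_{j}$ and $\xi_{i}\xi_{i}^{T}\preceq_K(\xi_{i}^{T}B_{j}^{-1}\xi_{i})B_{j}\preceq_K2B_{j}$. Hence $B_{j}\preceq_K A_{i}\preceq_K3pB_{j}$ for all $i,j$, and $\kappa\le3p$.

If $C_{\bm\ell}$ is admissible, then $\bm\ell\succeq_K A_{i}$ for all $i$, so $\operatorname{tr}\bm\ell\ge p^{2}$. Therefore $\eta_{j}^{T}\bm\ell\eta_{j}\ge p$ for some $j$, and $c=\eta_{j}\eta_{j}^{T}/\eta_{j}^{T}\bm\ell\eta_{j}\in C_{\bm\ell}$ has $\dual{c,B_{j}}\le p^{-2}$. Thus $\kf\ge p^{2}\ge\kappa^{2}/9$. Started on the $y_{j}$-axis, steepest descent multiplies its iterate at every step by $1-\min_{c\in C_{\bm\ell}}\dual{c,B_{j}}\ge1-p^{-2}$.
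\end{example}

The base $C^{\star}$ is determined by unknown functions on $K^{*}$, and for a non-polyhedral cone there is no finite list of facets on which to backtrack. We therefore make no attempt to learn it.

\section{A corrected line search for VOPs}\label{s4}
Fix any $e\in\intK$ and put $L_{\max}:=\max_{c\in C_{e}}L(c)$. The data of this section are the current point $x$, a target point $v$, and numbers $\rho,\gamma>0$ and $\tau\in(0,1/4]$. Write $w:=v-x$ and $J:=JF(x)$. We look for a stepsize $t\le\tau$ and a correction $a$ such that
\begin{equation}\label{acc}
\nm{a}\le\rho,\qquad F(x+t(w+a))\preceq_{K}F(x)-t\gamma e .
\end{equation}
The subproblem is a shifted version of the steepest descent subproblem. For $b\in\mathbb{R}^{m}$, it reads
\begin{equation}\label{sub}
\min_{\nm{a}\le\rho}\max_{c\in C_{e}}\dual{c,b+Ja}=\max_{c\in C_{e}}\big\{\dual{c,b}-\rho\nm{J^{T}c}\big\},
\end{equation}
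where equality holds by the minimax theorem. It need not be solved exactly. Any feasible primal--dual pair with gap at most $\gamma$ provides one of the following:
\begin{itemize}
\item[(A)] a vector $\hat a$ with $\nm{\hat a}\le\rho$ and $b+J\hat a\preceq_{K}-2\gamma e$;
\item[(B)] a vector $c\in C_{e}$ with $\dual{c,b}\ge\rho\nm{\nabla f_{c}(x)}-3\gamma$.
\end{itemize}

\subsection{Testing a stepsize}
For a given $t\in(0,\tau]$, define
\[
P(a):=\frac{F(x+t(w+a))-F(x)}{t}-Ja .
\]
One value of $P$ costs one value of $F$. For $c\in K^*$, the gradient of $\dual{c,P(\cdot)}$ at $a$ is
\begin{equation}\label{gradP}
\nabla f_{c}(x+t(w+a))-\nabla f_{c}(x).
\end{equation}

\begin{algorithm}[H]
\caption{Test of a stepsize $t$}\label{a:test}
Set $a_{-1}:=0$ and $a_{0}:=0$\;
\For{$j=0,1,\dots$}{
Solve (\ref{sub}) with $b=b_{j}:=P(a_{j-1})+2^{j}\big(P(a_{j})-P(a_{j-1})\big)$\;
\lIf{the outcome is {\rm(B)}}{\textbf{reject} $t$ and return $c$}
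With $\hat a_{j}$ from (A), set $a_{j+1}:=(1-2^{-j})a_{j}+2^{-j}\hat a_{j}$\;
\lIf{{\rm(\ref{acc})} holds with $a=a_{j+1}$}{\textbf{accept} $t$ and return $a_{j+1}$}
}
\end{algorithm}

By construction, for $j\ge0$,
\begin{equation}\label{steps}
\nm{a_{j}}\le\rho,\qquad \nm{a_{j}-a_{j-1}}\le 2^{2-j}\rho.
\end{equation}

\begin{lemma}\label{l:stop}
Algorithm \ref{a:test} stops within $3+\log_{2}\big(1+L_{\max}\tau\rho(\nm{w}+\rho)/\gamma\big)$ passes.
\end{lemma}
\begin{proof}
The definition of $b_{j}$ gives
\[
P(a_{j})+Ja_{j+1}=(1-2^{-j})\big(P(a_{j-1})+Ja_{j}\big)+2^{-j}\big(b_{j}+J\hat a_{j}\big).
\]
The first coefficient vanishes for $j=0$. By induction, $P(a_{j})+Ja_{j+1}\preceq_{K}-2\gamma e$ as long as no rejection occurs. By (\ref{gradP}) and (\ref{steps}), every $c\in C_{e}$ then satisfies
\[
\dual{c,P(a_{j+1})+Ja_{j+1}}\le-2\gamma+2^{1-j}\rho\,L_{\max}\tau(\nm{w}+\rho).
\]
Once $2^{j}\ge2L_{\max}\tau\rho(\nm{w}+\rho)/\gamma$, the right side is at most $-\gamma$, which is (\ref{acc}).
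\end{proof}

The next lemma is the key estimate. Its error term contains $L(c)$ and not $L_{\max}$.

\begin{lemma}\label{l:rej}
Suppose that Algorithm \ref{a:test} rejects $t$ and returns $c$. Then, for every $a$ with $\nm{a}\le\rho$, the gradient $\tilde g:=\nabla f_{c}(x+t(w+a))$ satisfies
\[
\dual{\tilde g,w}-\rho\nm{\tilde g}\ge-3\gamma-43L(c)t\rho^{2}.
\]
\end{lemma}
\begin{proof}
Write $f=f_{c}$, $L=L(c)$ and $x_{s}=x+sw$, and let
\[
E:=\frac{f(x)+f(x_{t})-2f(x_{t/2})}{t}\ge0 .
\]
Apply (\ref{coco}) at the base point $x_{t/2}$, once with $x$ and once with $x_{t}$. On adding, the linear terms cancel:
\[
\nm{\nabla f(x)-\nabla f(x_{t/2})}^{2}+\nm{\nabla f(x_{t})-\nabla f(x_{t/2})}^{2}\le2LtE .
\]
Hence $\nm{\nabla f(x_{t})-\nabla f(x)}\le2\sqrt{LtE}$. On the ball of radius $\rho$, the vector (\ref{gradP}) therefore has norm at most
\[
\beta:=2\sqrt{LtE}+Lt\rho .
\]
So $\nm{\tilde g}\le\nm{\nabla f(x)}+\beta$, and $\dual{c,P(\cdot)}$ is $\beta$-Lipschitz on this ball. If the rejection occurs in pass $j$, then (\ref{steps}) gives $\dual{c,b_{j}}\le\dual{c,P(0)}+5\rho\beta$. Together with (B), this yields
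\begin{equation}\label{r1}
\frac{f(x_{t})-f(x)}{t}=\dual{c,P(0)}\ge\rho\nm{\tilde g}-3\gamma-6\rho\beta .
\end{equation}

Let $y:=x_{t}+ta$. Smoothness and convexity give
\[
f(x_{t})\le f(y)+\dual{\tilde g,x_{t}-y}+\tfrac12Lt^{2}\rho^{2},\qquad
f(x_{t/2})\ge f(y)+\dual{\tilde g,x_{t/2}-y}.
\]
Subtracting and multiplying by $2/t$, we obtain
\begin{equation}\label{r2}
\dual{\tilde g,w}+Lt\rho^{2}\ge\frac{2(f(x_{t})-f(x_{t/2}))}{t}=\frac{f(x_{t})-f(x)}{t}+E .
\end{equation}
By (\ref{r1}) and (\ref{r2}),
\[
\dual{\tilde g,w}-\rho\nm{\tilde g}\ge-3\gamma+E-12\rho\sqrt{LtE}-7Lt\rho^{2}.
\]
It remains to note that $E-12\rho\sqrt{LtE}\ge-36Lt\rho^{2}$.
\end{proof}

\subsection{Choosing the stepsize}
Bisection finds an accepted stepsize next to a rejected one. This does not require the accepted stepsizes to form an interval.

\begin{algorithm}[H]
\caption{Corrected line search}\label{a:ls}
\KwData{$x$, $v$, $\rho$, $\gamma$, $\tau$}
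Test $\tau$ by Algorithm \ref{a:test}\;
\lIf{$\tau$ is accepted with correction $a$}{return $x^{+}:=x+\tau(w+a)$ (a \emph{full step})}
Set $(t_{-},a):=(0,0)$ and $t_{+}:=\tau$, and keep the returned vector $c$\;
\While{$t_{+}-t_{-}>\tau\rho^{2}/(\nm{w}+\rho)^{2}$}{
Test $t:=(t_{-}+t_{+})/2$ by Algorithm \ref{a:test}\;
If $t$ is accepted, set $t_{-}:=t$ and update $a$; otherwise set $t_{+}:=t$ and update $c$\;
}
Return $x^{+}:=x+t_{-}(w+a)$ and $c$ (a \emph{short step})\;
\end{algorithm}

\begin{proposition}\label{p:ls}
The output of Algorithm \ref{a:ls} has the following properties.
\begin{itemize}
\item[(i)] Either $x^{+}=x$ or $F(x^{+})\prec_{K}F(x)$. Moreover, $\nm{v-x^{+}}\le\max\{\nm{w},\rho\}$.
\item[(ii)] After a full step, $F(x^{+})\preceq_{K}F(x)-\tau\gamma e$.
\item[(iii)] After a short step, $g:=\nabla f_{c}(x^{+})$ satisfies
\[
\tfrac{\rho}{2}\nm{g}-\dual{g,v-x^{+}}\le3\gamma+44L(c)\tau\rho^{2}.
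\]
\end{itemize}
\end{proposition}
\begin{proof}
In both cases $x^{+}=x+t(w+a)$, where $t\in[0,\tau]$ and $a$ satisfy (\ref{acc}). Since $v-x^{+}=(1-t)w-ta$, assertions (i) and (ii) follow.

For (iii), apply Lemma \ref{l:rej} to the rejected stepsize $t_{+}$ and the correction $a$ belonging to $t_{-}$. We have $\nm{g-\tilde g}\le L(c)(t_{+}-t_{-})(\nm{w}+\rho)$, and the map $g\mapsto\dual{g,w}-\rho\nm{g}$ is $(\nm{w}+\rho)$-Lipschitz. The stopping rule thus gives $\dual{g,w}\ge\rho\nm{g}-M$ with $M:=3\gamma+44L(c)\tau\rho^{2}$. As $t_{-}\le1/4$,
\[
\dual{g,v-x^{+}}\ge(1-t_{-})(\rho\nm{g}-M)-t_{-}\rho\nm{g}\ge\tfrac{\rho}{2}\nm{g}-M.\qedhere
\]
\end{proof}

\begin{remark}
In scalar optimization, a line search toward an auxiliary point is a known route to monotone acceleration; see \citet{NGGD}, who build on Nemirovski's work on low-dimensional searches. Correcting a trial point with an old Jacobian is the idea of second-order corrections in constrained optimization \citep{Fl}. What we add is the alternative in Lemmas \ref{l:stop} and \ref{l:rej}, which holds globally and for any cone, with no constraint qualification.
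\end{remark}

\section{Accelerated descent methods for VOPs}\label{s5}
An \emph{iteration} is one call of Algorithm \ref{a:ls}, and $x^{k}$ is the point reached after $k$ iterations. If the methods below meet an iterate at which $\nabla f_{c}=0$ for some $c\in C_{e}$, they stop. Such a point is weakly efficient, and it is efficient if $F$ is strongly $K$-convex. We leave this case aside.

\subsection{One stage}
Iterations are grouped into stages, as in accelerated level methods \citep{Lan}. A stage receives a guess $U$ for $u_{e}(x)$ and a guess $R$ for $D(x)$. Full steps reduce $u_{e}$. After each short step, the target moves by a normalized gradient step, as in the classical subgradient method.

\begin{algorithm}[H]
\caption{$\mathrm{Stage}(x,U,R,N)$}\label{a:st}
\KwData{$x\in\mathbb{R}^{n}$, $U,R>0$, an integer $N\ge4$}
Set $\tau:=1/N$, $\gamma:=U/12$, $\rho:=R\sqrt{8/N}$, $y:=x$, $v_{1}:=x$, $i:=1$\;
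\While{$i\le N$ and fewer than $13N$ iterations have been made in this stage}{
Replace $y$ by the output of Algorithm \ref{a:ls} with data $(y,v_{i},\rho,\gamma,\tau)$\;
\If{the step is short, with returned vector $c$}{
$y_{i}:=y$,\quad $c_{i}:=c$,\quad $g_{i}:=\nabla f_{c}(y)$,\quad $\delta_{i}:=\frac{\rho}{2}\nm{g_{i}}-\dual{g_{i},v_{i}-y_{i}}$\;
$v_{i+1}:=v_{i}-\frac{\rho}{2}\,g_{i}/\nm{g_{i}}$,\quad $i:=i+1$\;
}}
\lIf{$i\le N$}{return $y$ and $\bar\delta:=+\infty$}
Set $H:=\sum_{j=1}^{N}1/\nm{g_{j}}$ and $\lambda_{j}:=1/(H\nm{g_{j}})$; return $y$ and $\bar\delta:=\sum_{j=1}^{N}\lambda_{j}\delta_{j}$\;
\end{algorithm}

For the analysis, put
\[
\bar c:=\sum_{i}\lambda_{i}c_{i}\in C_{e},\qquad
\bar L:=\sum_{i}\lambda_{i}L(c_{i}),\qquad
\bar G:=\sum_{i}\lambda_{i}\nm{g_{i}}=\frac{N}{H}.
\]

\begin{lemma}\label{l:st}
Each iteration of Algorithm \ref{a:st} uses $O\big(\log N\cdot\log(2+L_{\max}R^{2}/U)\big)$ values of $F$ and subproblems. If $u_{e}(x)\le U$ and $D(x)\le R$, then the stage makes $N$ short steps, and
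\begin{equation}\label{cert}
f_{\bar c}(y)-f_{\bar c}(z)+\frac{\rho}{8}\bar G\le\bar\delta,\qquad\forall z\in\lev(y).
\end{equation}
In this case, one of the following holds:
\begin{itemize}
\item[(a)] $\bar\delta\le U/2$ and $u_{e}(y)\le U/2$;
\item[(b)] $U/2<\bar\delta\le704\,\bar LR^{2}/N^{2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Initially $w=0$, and each move of the target has length $\rho/2$. By Proposition \ref{p:ls}(i), we always have $\nm{w}+\rho\le(2+N/2)\rho\le N\rho$. Hence a line search makes at most $2+2\log_{2}N$ tests. By Lemma \ref{l:stop}, each test makes at most $3+\log_{2}(1+96L_{\max}R^{2}/(NU))$ passes. This proves the first claim.

Now let $u_{e}(x)\le U$ and $D(x)\le R$. By (\ref{mono}) and Proposition \ref{p:ls}, there are at most $U/(\tau\gamma)=12N$ full steps. So $N$ short steps occur within $13N$ iterations. For $z\in\lev(y)$, the definitions of $v_{i+1}$, $\delta_{i}$ and $\lambda_i$ give
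\[
\nm{v_{i+1}-z}^{2}=\nm{v_{i}-z}^{2}-\frac{\rho^{2}}{4}-\rho H\lambda_{i}\big(\dual{g_{i},y_{i}-z}-\delta_{i}\big).
\]
By convexity and monotonicity, $\dual{g_{i},y_{i}-z}\ge f_{c_{i}}(y_{i})-f_{c_{i}}(z)\ge f_{c_{i}}(y)-f_{c_{i}}(z)$. Also $\nm{v_{1}-z}^{2}\le R^{2}=N\rho^{2}/8$. Summing over $i$, we get
\[
0\le-\frac{N\rho^{2}}{8}-\rho H\big(f_{\bar c}(y)-f_{\bar c}(z)-\bar\delta\big),
\]
which is (\ref{cert}). In particular $u_{e}(y)\le\bar\delta$, so (a) holds if $\bar\delta\le U/2$. Proposition \ref{p:ls}(iii) gives $\bar\delta\le U/4+352\bar LR^{2}/N^{2}$. If $\bar\delta>U/2$, then $U/4<\bar\delta/2$, and (b) follows.
\end{proof}

Since $\bar\delta$ is computed, the method knows which of (a) and (b) has occurred.

\subsection{Convergence analysis}
\subsubsection{Convex problems}
Assume that a bound on $D(x^{0})$ is known.

\begin{algorithm}[H]
\caption{Accelerated descent method for convex VOPs}\label{a:cvx}
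\KwData{$x^{0}\in\mathbb{R}^{n}$, $R\ge D(x^{0})$, any $e\in\intK$}
Set $x:=x^{0}$, $U:=R\,\omega_{e}(x^{0})$, $N:=4$\;
\While{true}{
$(x,\bar\delta):=\mathrm{Stage}(x,U,R,N)$\;
If $\bar\delta\le U/2$, set $U:=U/2$; otherwise set $N:=2N$\;
}
\end{algorithm}

\begin{theorem}\label{t:cvx}
Let $\bm\ell$ be any vector with which $F$ is $K$-smooth. Let $\ell_{+}$ and $\ell_{-}$ be the maximum and minimum of $\dual{\cdot,\bm\ell}$ on $C_{e}$, and put $\zeta:=\ell_{+}/\ell_{-}$. For $0<\epsilon\le R^{2}$, Algorithm \ref{a:cvx} reaches $u_{\bm\ell}(x^{k})\le\epsilon$ within
\[
O\Big(\frac{R}{\sqrt{\epsilon}}\log(2\zeta)\Big)
\]
iterations. Each of them uses $O(\log^{2}(2\zeta R^{2}/\epsilon))$ values of $F$ and subproblems. The constants are absolute.
\end{theorem}
\begin{proof}
By Lemmas \ref{l:rel}(ii) and \ref{l:st}, every stage starts with $u_{e}(x)\le U$ and $D(x)\le R$. We claim that it also starts with
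\begin{equation}\label{inv}
u_{\bm\ell}(x)\le2816R^{2}/N^{2},\qquad U\le5632\,\ell_{+}R^{2}/N^{2}.
\end{equation}
Lemma \ref{l:rel}(ii), applied with $\bm\ell$ and with $e$, gives $u_{\bm\ell}(x^{0})\le R^{2}$ and initially $U\le\ell_{+}R^{2}$. This covers $N=4$. Neither left side of (\ref{inv}) ever increases, so it suffices to check the moment when $N/2$ is doubled to $N$. There case (b) holds, and $\bar L\le\dual{\bar c,\bm\ell}$, so
\[
U/2<\bar\delta\le2816\dual{\bar c,\bm\ell}R^{2}/N^{2}.
\]
This gives the bound on $U$. Since $\bar c/\dual{\bar c,\bm\ell}\in C_{\bm\ell}$, the bound on $u_{\bm\ell}$ follows from (\ref{cert}).

Let $N_{\epsilon}:=R\sqrt{2816/\epsilon}$. From $\bm\ell\succeq_{K}\ell_{-}e$ we get $u_{e}\ge\ell_{-}u_{\bm\ell}$. By (\ref{inv}), a stage that starts with $u_{\bm\ell}(x)>\epsilon$ has
\[
N<N_{\epsilon},\qquad \epsilon\ell_{-}<U\le2\epsilon\ell_{+}N_{\epsilon}^{2}/N^{2}.
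\]
While $N$ is fixed, $U$ is halved between stages. So at most $1+\log_{2}(2\zeta N_{\epsilon}^{2}/N^{2})$ such stages share a value of $N$. Multiplying by $13N$ and summing over the powers of two below $N_{\epsilon}$ gives $O(N_{\epsilon}\log(2\zeta))$. In these stages $L_{\max}R^{2}/U\le\zeta R^{2}/\epsilon$, and Lemma \ref{l:st} bounds the cost of an iteration.
\end{proof}

\begin{remark}
Taking $\bm\ell=L_{\max}e$ gives $u_{e}(x^{k})=O(L_{\max}R^{2}/k^{2})$, compared with $O(L_{\max}R^{2}/k)$ in \citet[Theorem 3.2]{CLTY}. For MOPs, taking $\bm\ell=(L_{1},\dots,L_{m})$ gives the scaled accelerated rate of \citet{CTY} up to a logarithmic factor. Here it is obtained with monotone iterates and without knowing the $L_{i}$.
\end{remark}

\subsubsection{Strongly convex problems}
Under strong convexity, case (b) of Lemma \ref{l:st} will show that the level set has shrunk. Each stage therefore halves $U$ or $R$, and it does not matter which. The variable $\theta$ below is a guess for the condition number. A wrong guess cannot undo earlier progress, because every iteration is monotone.

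\begin{algorithm}[H]
\caption{Parameter-free accelerated descent method for VOPs}\label{a:main}
\KwData{$x^{0}\in\mathbb{R}^{n}$}
Take any unit vector $h$; set $e:=F(x^{0}+h)+F(x^{0}-h)-2F(x^{0})$ and $x:=x^{0}$\;
\For{round $r=0,1,\dots$}{
Set $\bar x_{r}:=x$, $\Omega:=\omega_{e}(\bar x_{r})$, $\theta:=1$\;
\Repeat{$\omega_{e}(x)\le\Omega/\theta$}{
Set $\theta:=4\theta$, and then $U:=\theta\Omega^{2}$, $R:=\theta\Omega$, $N:=160\sqrt{\theta}$\;
\For{$j=1,\dots,7\log_{2}\theta$}{
$(x,\bar\delta):=\mathrm{Stage}(x,U,R,N)$\;
If $\bar\delta\le U/2$, set $U:=U/2$; otherwise set $R:=R/2$\;
}}}
\end{algorithm}

\begin{theorem}\label{t:main}
Let $F$ be strongly $K$-convex, let $\{x^{k}\}$ be generated by Algorithm \ref{a:main}, and put $A:=10^{5}$.
\begin{itemize}
\item[(i)] For every $k$, either $x^{k+1}=x^{k}$ or $F(x^{k+1})\prec_{K}F(x^{k})$. The Jacobian is evaluated only at the points $x^{k}$. Each iteration uses $O(\log^{2}(2\kappa))$ values of $F$ and subproblems, with an absolute constant.
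\item[(ii)] The sequence converges to an efficient solution $x^{*}$, and for all $k\ge0$,
\[
\nm{x^{k}-x^{*}}\le D(x^{k})\le16\kappa^{3}\,2^{-k/(A\sqrt{\kappa})}\,D(x^{0}).
\]
\item[(iii)] $\displaystyle\limsup_{k\to\infty}\nm{x^{k}-x^{*}}^{1/k}\le2^{-1/(A\sqrt{\kappa(x^{*})})}$.
\end{itemize}
\end{theorem}

The vector $e$ is the average of two elements of $S$, so $\mu(c)\le\dual{c,e}\le L(c)$ on $K^{*}$. Hence $e\in\intK$, and
\begin{equation}\label{norm}
1/\kappa\le\mu(c)\le1\le L(c)\le\kappa,\qquad\forall c\in C_{e}.
\end{equation}
The length of a round is controlled by the scalarizations that are nearly stationary at its start. Define
\[
W_{r}:=\{c\in C_{e}:\nm{\nabla f_{c}(\bar x_{r})}\le3\kappa^{4}\omega_{e}(\bar x_{r})\},\qquad
\kappa_{r}:=\max_{c\in W_{r}}\frac{L(c)}{\mu(c)}\le\kappa .
\]

\begin{lemma}\label{l:round}
Round $r$ ends, and its last value $\theta_{r}$ of $\theta$ satisfies $\theta_{r}<8\kappa_{r}$.
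\end{lemma}
\begin{proof}
Let $\theta\ge4$ be the power of $4$ in $[2\kappa_{r},8\kappa_{r})$. We show that the round ends at this value if it has not ended earlier. By (\ref{norm}),
\begin{equation}\label{onW}
L(c)\le\tfrac{\theta}{2}\mu(c),\qquad L(c)\le\tfrac{\theta}{2},\qquad\mu(c)\ge\tfrac{2}{\theta},\qquad\forall c\in W_{r}.
\end{equation}

\emph{Step 1: the initial guesses are valid.} A vector $c$ attaining $\Omega=\omega_{e}(\bar x_{r})$ lies in $W_{r}$. Lemma \ref{l:rel}(i) gives
\begin{equation}\label{start}
D(\bar x_{r})\le\min\{\theta,2\kappa\}\,\Omega,\qquad u_{e}(\bar x_{r})\le\theta\Omega^{2}.
\end{equation}
By (\ref{mono}), the first stage with this $\theta$ starts with $u_{e}(x)\le U$ and $D(x)\le R$. Moreover, (\ref{norm}) and (\ref{start}) imply
\begin{equation}\label{offW}
\nm{\nabla f_{c}(z)}>3\kappa^{4}\Omega-2\kappa^{2}\Omega\ge\kappa^{4}\Omega,\qquad\forall c\in C_{e}\setminus W_{r},\ z\in\lev(\bar x_{r}).
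\end{equation}

\emph{Step 2: the guesses stay valid.} Consider a stage that starts with $u_{e}(x)\le U$ and $D(x)\le R$. In case (a) of Lemma \ref{l:st}, halving $U$ is justified. In case (b) we must show that $D(y)\le R/2$.

Take $z=y$ in (\ref{cert}). Using $\bar L\le\kappa$, $R\le\theta\Omega$, $5632/\sqrt8<160^{3/2}$ and $\theta<8\kappa$, we get
\[
\bar G\le\frac{8\bar\delta}{\rho}\le\frac{5632\,\kappa R}{\sqrt8\,N^{3/2}}\le\kappa\theta^{1/4}\Omega\le2\kappa^{2}\Omega .
\]
All $y_{i}$ lie in $\lev(\bar x_{r})$, so (\ref{offW}) yields $\sum_{i:\,c_{i}\notin W_{r}}\lambda_{i}\le2/\kappa^{2}$. By (\ref{norm}), (\ref{onW}) and the concavity of $\mu$,
\begin{equation}\label{key}
\bar L\le\frac{\theta}{2}\sum_{i}\lambda_{i}\mu(c_{i})+\frac{2}{\kappa}\le\Big(\frac{\theta}{2}+2\Big)\mu(\bar c)\le\theta\mu(\bar c).
\end{equation}
Let $z,z'\in\lev(y)$. Their midpoint is also in $\lev(y)$. Strong convexity, (\ref{cert}), case (b) and (\ref{key}) give
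\[
\frac{\mu(\bar c)}{8}\nm{z-z'}^{2}\le f_{\bar c}(y)-f_{\bar c}\Big(\frac{z+z'}{2}\Big)\le\bar\delta\le\frac{704\,\theta\mu(\bar c)R^{2}}{N^{2}} .
\]
The unknown scale $\mu(\bar c)$ cancels. Thus $D(y)^{2}\le(5632/160^{2})R^{2}\le R^{2}/4$.

\emph{Step 3: the stopping test is passed.} Each stage halves the product $UR$. After $7\log_{2}\theta$ stages, the current point $x$ satisfies $u_{e}(x)D(x)\le\theta^{-5}\Omega^{3}$. Let $z$ and $c$ be given by Lemma \ref{l:rel}(ii) at $x$. Since $z\in\lev(\bar x_{r})$ and $\nabla f_{c}(z)=0$, (\ref{offW}) shows that $c\in W_{r}$. Hence, by (\ref{onW}),
\[
\omega_{e}(x)^{3}\le2L(c)^{2}u_{e}(x)D(x)\le\theta^{2}\cdot\theta^{-5}\Omega^{3}=(\Omega/\theta)^{3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Monotonicity is Proposition \ref{p:ls}(i). The Jacobian is needed only for $J$, $g_{i}$ and $\omega_{e}$, and each of these is taken at an iterate. In every stage $\theta<8\kappa$, $N=160\sqrt{\theta}$, $R^{2}/U\le\theta^{8}$ and $L_{\max}\le\kappa$. The cost bound follows from Lemma \ref{l:st}.

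(ii) A value of $\theta$ costs at most $13\cdot160\sqrt{\theta}\cdot7\log_{2}\theta$ iterations. Summing over $\theta=4,16,\dots,\theta_{r}$ and using Lemma \ref{l:round}, round $r$ has at most
\[
29120\sqrt{\theta_{r}}\log_{2}\theta_{r}\le A\sqrt{\kappa_{r}}\log_{2}\theta_{r}
\]
iterations. Let $x^{k}$ be produced in round $r$, with $r=0$ if $k=0$. Then
\begin{equation}\label{count}
k\le A\sum_{s=0}^{r}\sqrt{\kappa_{s}}\log_{2}\theta_{s}.
\end{equation}
The stopping test gives $\omega_{e}(\bar x_{s+1})\le\omega_{e}(\bar x_{s})/\theta_{s}$, and Lemma \ref{l:rel}(ii) gives $\omega_{e}(x^{0})\le\kappa D(x^{0})$. With (\ref{start}) and $\theta_{r}<8\kappa$, we obtain
\begin{equation}\label{prod}
D(x^{k})\le2\kappa\,\omega_{e}(\bar x_{r})\le16\kappa^{3}D(x^{0})\prod_{s=0}^{r}\theta_{s}^{-1}.
\end{equation}
Since $\kappa_{s}\le\kappa$, (\ref{count}) and (\ref{prod}) prove the bound on $D(x^{k})$. The nested compact sets $\lev(x^{k})$ therefore have exactly one common point $x^{*}$, and $\nm{x^{k}-x^{*}}\le D(x^{k})$. The set $\lev(x^{*})$ lies in all of them, so it equals $\{x^{*}\}$, and $x^{*}$ is efficient.

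(iii) We have $\bar x_{r}\to x^{*}$ and $\omega_{e}(\bar x_{r})\to0$. If one vector is chosen from each $W_{r}$, then every accumulation point $c$ of these vectors satisfies $\nabla f_{c}(x^{*})=0$. Since $L/\mu$ is continuous on the compact set $C_{e}$, it follows that $\limsup_{r}\kappa_{r}\le\kappa(x^{*})$. For any $\kappa'>\kappa(x^{*})$, (\ref{count}) then gives
\[
k\le k_{0}+A\sqrt{\kappa'}\sum_{s\le r}\log_{2}\theta_{s}
\]
with $k_{0}$ independent of $k$. Insert this into (\ref{prod}), take $k$th roots, and let $k\to\infty$ and then $\kappa'\downarrow\kappa(x^{*})$.
\end{proof}

\begin{remark}
If $(F,K)$ is replaced by $(TF,TK)$ with $T$ invertible, then $e$ becomes $Te$ and the family $\{f_{c}:c\in C_{e}\}$ is unchanged. So Algorithm \ref{a:main} has the same possible runs. In particular, it is unaffected by rescaling the objectives of an MOP. The base $C_{e}$ may be poor, since (\ref{norm}) allows $L_{\max}/\mu_{C_{e}}$ to be of order $\kappa^{2}$, but this affects only logarithmic terms. On Example \ref{ex}, the method needs $O(\sqrt{p}\log(p/\epsilon))$ iterations, against order $p^{2}\log(1/\epsilon)$ for steepest descent with the best flat base.
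\end{remark}

\section{A lower bound for VOPs}\label{s6}
We adapt the classical resisting oracle \citep{NY,N} to show that additional function values cannot reduce the number of Jacobian evaluations. Related transfers of scalar lower bounds to MOPs appear in \citet{Sam}.

\begin{proposition}\label{p:low}
Fix a cone $K$, a number $\kappa>1$, integers $k,M\ge1$ and $n\ge M+3k+1$. Consider a deterministic method that starts at $x^{0}=0$, evaluates $JF$ at most $k$ times and $F$ at most $M$ times, and outputs $\hat x$. There is a strongly $K$-convex $F$ with intrinsic condition number at most $\kappa$ and a unique efficient solution $x^{*}$ such that
\[
\nm{\hat x-x^{*}}\ge\frac{q^{k}}{\sqrt{8\kappa}}\,D(x^{0}),\qquad q:=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}.
\]
\end{proposition}
\begin{proof}
Take $e\in\intK$ and $F=f(\cdot)e$. For orthonormal vectors $h_{1},\dots,h_{2k}$ and $y_{i}:=\dual{h_{i},x}$, let
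\[
f(x)=\tfrac12\nm{x}^{2}+\frac{\kappa-1}{8}\Big((1-y_{1})^{2}+\sum_{i=1}^{2k-1}(y_{i}-y_{i+1})^{2}+(1-q)y_{2k}^{2}\Big).
\]
The eigenvalues of $\nabla^{2}f$ lie in $[1,\kappa]$. Since $4q=(\kappa-1)(1-q)^{2}$, the minimizer is $x^{*}=\sum_{i}q^{i}h_{i}$.

At the $i$th Jacobian query, choose $h_{i}$ orthogonal to the earlier $h_{j}$ and to all points queried so far, including the present one. At the end, choose the remaining vectors orthogonal to all query points and to $\hat x$. Every answer depends only on vectors already chosen, so this procedure is consistent. Then
\[
\nm{\hat x-x^{*}}^{2}\ge\sum_{i=k+1}^{2k}q^{2i}\ge\tfrac12q^{2k}\nm{x^{*}}^{2}.
\]
Finally, $f(z)\le f(0)$ implies $\nm{z-x^{*}}^{2}\le\kappa\nm{x^{*}}^{2}$, so $D(x^{0})\le2\sqrt{\kappa}\nm{x^{*}}$.
\end{proof}

Let $\kappa\ge2$ and $\epsilon\le1/(8\kappa)$. To guarantee $\nm{\hat x-x^{*}}\le\epsilon D(x^{0})$, a method needs $q^{k}\le\sqrt{\epsilon}$, and hence $k\ge\frac14(\sqrt{\kappa}-1)\ln(1/\epsilon)$. By Theorem \ref{t:main}, $k\ge4A\sqrt{\kappa}\log_{2}(1/\epsilon)$ suffices. So the Jacobian complexity in this range is $\Theta(\sqrt{\kappa}\log(1/\epsilon))$ for every cone.

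\section{Conclusions}\label{s7}
For steepest descent the base matters: the best one gives a complexity proportional to $\kappa$, and flat bases can give $\kappa^{2}$. For descent methods in general, no good base is needed. A corrected line search gives the optimal order $\sqrt{\kappa}$ for every ordering cone and any number of objectives, with monotone iterates and no parameters. Its asymptotic rate depends only on the scalarizations minimized by the limit point.

These are complexity results. The absolute constants are large, we have not tuned them, and we make no claim about numerical performance. The bounds count evaluations and subproblems, and the cost of one subproblem depends on the cone. We do not know whether the factor $\log^{2}(2\kappa)$ in the number of function values can be removed. Constraints and nonsmooth terms are not treated here.

\end{document}
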